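# Optimal error rates for the data-driven discovery of Lévy noise in high-dimensional stochastic dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlocal Kramers–Moyal formulas recover the $\alpha$-stable noise of a stochastic differential equation from $M$ pairs of states separated by a time step $h$. The error bound of Li and Duan for this method is at best of order $M^{-1/4}$. We determine how far it can be improved when the dimension $n$ is unrestricted. We treat uniformly elliptic systems whose coefficients and their partial derivatives are bounded entrywise, with uniform initial points, $\alpha\ne1$, skewness $|\beta|<1$ and $M^{-1}\le h\le1$.

When $n$ exceeds a fixed power of $M$, we find the local minimax error for $\alpha$ and $\beta$ at every such $h$, up to constants. Its smallest value is $M^{-1/3}$. For a noise intensity depending only on its own coordinate, the best pointwise rate is $M^{-2/7}$ with two bounded derivatives and $M^{-2/(10-\alpha)}$ with one. The cube-root limit is an effect of dimension: it can be beaten when $n$ is below a small power of $M$. The lower bounds come from smooth autonomous systems in which many weakly forced coordinates store the initial state, disguise the jumps of one coordinate, and erase their memory before the second observation.

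## 1 Introduction

Stable Lévy noise is a standard model for abrupt, heavy-tailed forcing. Li and Duan [1] identify it from short bursts of data by counting large increments in each coordinate. For the stability index, the skewness and the noise intensity, their Theorem 3 gives the error

$$O(h)+O(N_c^{-1})+O_{\mathbb P}\big(\sqrt{N_c/(Mh)}\big),$$

where $N_c$ is the number of bins. The best choice of $h$ and $N_c$ gives $M^{-1/4}$. Their experiments show an error that first falls and then rises as $h$ decreases. They also emphasize that treating the coordinates separately avoids the curse of dimensionality. This raises the question of what accuracy any method can guarantee in all dimensions, and at which time step.

The closest optimality results concern one scalar path with $Mh=1$. Aït-Sahalia and Jacod [2] estimated the index by counting increments, and Jing et al. [3] smoothed the counts. Bull [4] came arbitrarily close to the rate $M^{-\alpha/4}$ under semimartingale volatility. Mies [5] and Bayraktar and Clément [6] settled the rate, including logarithms, for Lévy processes and parametric scalar equations. Mies [7] gave upper bounds for state-dependent jump characteristics in one dimension. Recent multidimensional lower bounds [8] concern the drift. These works do not address unrestricted dimension or the best time step.

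Our contributions, under the assumptions of Sections 2 and 3, are the following.

- **Lower bounds.** In dimension $n\ge M^{C}$, no estimator and no step $h\in[M^{-1},1]$ give an error of smaller order than $M^{-1/3}$ for $\alpha$ or $\beta$. We find the exact order at each $h$, and the best order over $h$ for the intensity at a point.
- **Algorithm.** A five-threshold version of the counting method attains these orders in every dimension. For $n\le M^{c}$ it beats $M^{-1/3}$. High dimension therefore costs a power of $M$, even for the two noise parameters of one coordinate.

Several ideas are borrowed. Hiding a change of tail index below a threshold goes back to Hall and Welsh [9], who could choose the observed law freely. Here that law must be the transition kernel of a smooth equation. Jacod and Reiß [10] proved lower bounds by matching characteristic functions on a frequency band. Reading a coefficient off a prescribed flow of densities is Dupire's device [11]. That a high-dimensional state reveals the time has been observed for generative diffusion models [12]. Our algorithm combines smooth counts [3], generator expansions [7] and bias cancellation across scales [4], the last in the form of Prony's method.

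Section 2 gives finite-step versions of the Kramers–Moyal jump formula. Section 3 contains the algorithm and the main theorems. Section 4 constructs the hard examples, and Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2 Nonlocal Kramers–Moyal formulas at a finite time step

Consider the system in $\mathbb R^n$

$$dx(t)=b(x(t))\,dt+a(x(t))^{1/2}dB_t+\sigma(x(t-))\,dL_t,\qquad x(0)=z,\tag{1}$$

where $\sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$. The components of $B$ and $L$ are independent, and $L_i$ is strictly stable with parameters $(\alpha_i,\beta_i)$. These lie in a fixed compact set $\Theta\subset((0,2)\setminus\{1\})\times(-1,1)$.

We study the first component and write $(\alpha,\beta)=(\alpha_1,\beta_1)$. Its characteristic exponent and jump kernel are

$$\psi_{\alpha,\beta}(\xi)=-|\xi|^\alpha\Big(1-i\beta\tan\tfrac{\pi\alpha}2\,\mathrm{sgn}\,\xi\Big),\qquad W(y)=\frac{k_\alpha(1+\beta\,\mathrm{sgn}\,y)}{2|y|^{1+\alpha}},$$

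with $k_\alpha=\alpha(1-\alpha)/(\Gamma(2-\alpha)\cos\frac{\pi\alpha}2)$. Its generator is denoted by $J$.

**Assumption 1.** We have $|b_i|\le1$, $\frac12I\le a\le2I$ and $\frac12\le\sigma_i\le2$. All partial derivatives of $b_i,a_{ij},\sigma_i$ of orders one to four are continuous and bounded by $1$.

Fix a smooth nondecreasing $f$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a threshold $\varepsilon>0$, put

$$X_t=x_1(t)-z_1,\quad \mu=2^{-\alpha},\quad \kappa(\alpha)=\frac{k_\alpha}2\int_1^\infty\frac{f(y)}{y^{1+\alpha}}dy,\quad \omega=h(\varepsilon^{-2}+\varepsilon^{-1}+\varepsilon^{-\alpha}).$$

Constants $c,C>0$, and those implied by $O(\cdot)$, never depend on $n,M,h,\varepsilon,z$ or the system.

**Theorem 1** (Finite-step formulas). *Suppose that Assumption 1 holds and $\omega\le1$. For $k=0,\dots,4$,*

$$\mathbb E_zf\Big(\frac{\pm X_h}{2^k\varepsilon}\Big)=\frac h{\varepsilon^{\alpha}}\Big\{(1\pm\beta)\kappa(\alpha)A\mu^k+B_1^\pm\Big(\frac\mu2\Big)^k+B_2^\pm\Big(\frac\mu4\Big)^k+B_3^\pm\mu^{2k}+O(E)\Big\},\tag{2}$$

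*with $A$ and $B_i^\pm$ independent of $k$, in each of the following two ways.*

1. *$A=h^{-1}\mathbb E_z\int_0^h\sigma_1(x(t))^\alpha dt$, $|B_i^\pm|\le C\sqrt\omega$ and $E=\omega+\omega^m\varepsilon^\alpha/h$, for any fixed integer $m\ge1$. This does not use the derivative bounds.*
2. *If $\varepsilon\le1$, then $A=\sigma_1(z)^\alpha$, $|B_i^\pm|\le Cnh\varepsilon^{-2}$ and $E=n^2h\varepsilon^{-\alpha/2}+n^6h^2\varepsilon^{-6}$.*

The three terms of $\omega$ come from diffusion, drift and a second jump. The second formula removes them, but its remainder grows with $n$. The proof is in Appendix B.

## 3 Methods

### 3.1 Algorithm for learning the Lévy motion

Given pairs $(z^{(j)},x^{(j)})$, $j\le M$, form the smoothed counts

$$N_k^\pm=\frac1M\sum_{j=1}^Mf\Big(\pm\frac{x_1^{(j)}-z_1^{(j)}}{2^k\varepsilon}\Big),\qquad N_k=N_k^++N_k^-,\qquad k=0,\dots,4.$$

Let $T$ be the shift $(TN)_k=N_{k+1}$, and let $P_t(T)=(T-t/2)(T-t/4)(T-t^2)$. The operator $P_\mu(T)$ annihilates the three $B$-terms in (2). Let $\tilde\mu$ be the real root of $t\mapsto((T-t)P_t(T)N)_0$ closest to $N_1/N_0$, and set

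$$\tilde\alpha=-\log_2\tilde\mu,\qquad \tilde A^\pm=\frac{(P_{\tilde\mu}(T)N^\pm)_0}{P_{\tilde\mu}(\tilde\mu)},\qquad\tilde\beta=\frac{\tilde A^+-\tilde A^-}{\tilde A^++\tilde A^-}.$$

When $\sigma_1=\sigma_1(x_1)$, we also estimate $\sigma_1(0)$. Choose a bandwidth $w\le1$ and a second threshold $\varepsilon'$. Define $N^{\rm loc}_k$ like $N_k$, using $\varepsilon'$, summing only over $|z_1^{(j)}|\le w$, and dividing by $Mw$. Set

$$\tilde\sigma=\left[\frac{(\varepsilon')^{\tilde\alpha}\,(P_{\tilde\mu}(T)N^{\rm loc})_0}{2h\,\kappa(\tilde\alpha)P_{\tilde\mu}(\tilde\mu)}\right]^{1/\tilde\alpha}.$$

The three estimates are clipped to $[0,2]$, $[-1,1]$ and $[\frac12,2]$. They are set to $1$ when undefined.

### 3.2 Convergence and error analysis

Fix an interior point $(\alpha_0,\beta_0)$ of $\Theta$, and suppose that $(\alpha_0,0)\in\Theta$.

**Assumption 2.** The pairs are independent copies of $(z,x(h))$, with $z$ uniform on $[-1,1]^n$ and $M^{-1}\le h\le1$.

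**Assumption 3.** $|\alpha-\alpha_0|+|\beta-\beta_0|\le1/\ln M$.

We localize because the rates depend on $\alpha$. Let $\mathcal S_n$ be the class of systems (1) satisfying Assumptions 1 and 3. For $\theta\in\{\alpha,\beta\}$, define

$$\mathcal R^\theta_n(M,h)=\inf_{\hat\theta}\sup_{\mathcal S_n}\mathbb E|\hat\theta-\theta|,$$

where $\hat\theta$ may use all $n$ coordinates of the data in Assumption 2.

Put $\lambda=hM^{1/3}$. Let $\gamma=2$ if $\lambda\le1$, and $\gamma=\min(1,\alpha_0)$ if $\lambda>1$. Define

$$r=M^{-1/3}\lambda^{\frac{\alpha_0-\gamma}{2\gamma+\alpha_0}},\qquad u=\lambda^{\frac3{2\gamma+\alpha_0}}.$$

Direct substitution gives

$$hu^{-\gamma}=r,\qquad Mhu^{-\alpha_0}r^2=1,\qquad M^{-1/3}\le r\le M^{-c}.\tag{3}$$

**Theorem 2** (Optimal rates for the Lévy parameters). *There is $C_1$ such that, for all large $M$, all $h\in[M^{-1},1]$ and all $n\ge M^{C_1}$,*

$$cr\le\mathcal R^\theta_n(M,h)\le Cr,\qquad\theta\in\{\alpha,\beta\}.$$

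*The algorithm with $\varepsilon=u$ attains the upper bound for every $n\ge1$. If $\alpha_0>1$ or $h\le M^{-1/3}$, the lower bound holds already among systems with constant $\sigma$.*

Explicitly, the rate is as follows.

| Regime | Rate $r$ | Coefficient that hides the jumps |
|---|---|---|
| $h\le M^{-1/3}$ | $(Mh^{1-\alpha_0/2})^{-2/(4+\alpha_0)}$ | diffusion |
| $h>M^{-1/3}$, $\alpha_0>1$ | $(Mh^{1-\alpha_0})^{-1/(2+\alpha_0)}$ | drift |
| $h>M^{-1/3}$, $\alpha_0<1$ | $M^{-1/3}$ | jump intensity |

For the intensity, fix $s\in[1,2]$. Define $\mathcal S_n^s$ like $\mathcal S_n$, except that $\sigma_1$ is a $C^1$ function of $x_1$ alone and its derivative bounds are replaced by

$$|\sigma_1'|\le1,\qquad|\sigma_1'(x)-\sigma_1'(y)|\le2|x-y|^{s-1}.$$

Let $\mathcal R_n^\sigma(M,h)$ be the minimax mean absolute error for $\sigma_1(0)$ over $\mathcal S_n^s$. Put

$$d=s(2+\alpha_0/2)+1,\qquad h_s=M^{-2/(d+2-\alpha_0)},\qquad w=\big(M\min(h,h_s)^{1-\alpha_0/2}\big)^{-1/d}.$$

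Then $w\ge\sqrt{h_s}$, with equality when $h\ge h_s$.

**Theorem 3** (Optimal rates for the intensity). *There is $C_1$ such that the following hold for all large $M$.*

1. *If $n\ge M^{C_1}$ and $h\in[M^{-1},1]$, then $\mathcal R_n^\sigma(M,h)\ge cw^s$.*
2. *If $n\ge1$ and $h\in[M^{-1},h_s]$, then $\mathcal R_n^\sigma(M,h)\le Cw^s$. The algorithm attains this with $\varepsilon=u$ and $\varepsilon'=(h/w^s)^{1/2}$.*

*Hence, for $n\ge M^{C_1}$, the infimum of the risk over $h\in[M^{-1},1]$ has order $h_s^{s/2}$. This is $M^{-2/7}$ for $s=2$ and $M^{-2/(10-\alpha_0)}$ for $s=1$.*

**Theorem 4** (Lower dimension). *If $M$ is large, $n\le M^{\alpha_0/720}$ and $h=M^{-1/3-\alpha_0/45}$, then the algorithm with $\varepsilon=M^{-1/30}$ gives*

$$\mathcal R_n^\theta(M,h)\le CM^{-1/3-\alpha_0/360},\qquad\theta\in\{\alpha,\beta\}.$$

The upper bounds are proved in Appendix C, and the lower bounds in Appendices D–F.

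Two remarks relate these results to [1]. First, for $\alpha_0>1$ the rate $r$ increases on both sides of $h=M^{-1/3}$. In high dimension, an error curve of the shape observed in [1] is therefore a property of the minimax problem itself.

Second, $M^{-2/(10-\alpha_0)}$ is slower than $M^{-1/4}$. Thus the pointwise rate $M^{-1/4}$ is unattainable uniformly over Lipschitz intensities and all dimensions. This does not contradict [1], which claims no such uniformity and averages the error over bins.

## 4 Examples

In this section and in Appendices A and D–F, $(\alpha,\beta)=(\alpha_0,\beta_0)$ and $\psi=\psi_{\alpha,\beta}$. We use the variables $\tau=t/h$ and $y=(x_1-z_1)/\sqrt h$. The free equation $dx_1=dB_1+dL_1$ then has generator

$$\mathcal L=\tfrac12\partial_y^2+\rho J,\qquad\rho=h^{1-\alpha/2}\in[M^{-1},1].$$

Let $p_\tau$ be its density, started from $0$. Adding a function $v$ to $a_{11}$, $b_1$ or $\sigma_1^\alpha$ adds $vD_\gamma$ to $\mathcal L$, where respectively

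$$D_2=\tfrac12\partial_y^2,\qquad D_1=\sqrt h\,\partial_y,\qquad D_\alpha=\rho J.$$

A star denotes the formal adjoint. Write

$$\langle y\rangle=1+|y|,\qquad\Pi(y)=\rho\langle y\rangle^{-1-\alpha},\qquad\|F\|_k=\max_{j\le k}\sup_y\langle y\rangle^{1+\alpha}|F^{(j)}(y)|.$$

Both examples rest on the following result. It realizes a prescribed change in the transition density of $x_1$, with almost no trace in the other coordinates.

**Proposition 5** (Realization). *Let $\gamma\in\{1,2\}$, or $\gamma=\alpha<1$. There is $c_0>0$, and for every $C_0$ there is $C_1$, such that the following holds for large $M$, $h\in[M^{-1},1]$ and $n\ge M^{C_1}$. Let $R_z$, $z\in[-1,1]$, be real $C^3$ functions with*

$$\|R_z\|_3\le c_0\rho,\qquad\|R_z-R_{z'}\|_3\le M^{C_0}|z-z'|.$$

*Then $q^z=p_1+D_\gamma^*R_z$ is a probability density and $q^z\ge c\Pi$. Moreover, there are*

- *a system $\mathsf S_1\in\mathcal S_n$ whose first component has parameters $(\alpha,\beta)$, and*
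- *an autonomous system $\mathsf S_{\rm aux}$ for $(x_2,\dots,x_n)$, satisfying Assumption 1, with $\sigma=I$ and parameters $(\alpha,0)$,*

*such that the law of $(z,x(h))$ under $\mathsf S_1$ is within total variation distance $M^{-2}$ of $\mathsf P\otimes\mathsf Q$. Here $\mathsf Q$ is the law of a data pair of $\mathsf S_{\rm aux}$, and $\mathsf P$ is the law of $(z_1,z_1+\sqrt hY)$, where $Y$ has conditional density $q^{z_1}$. If $\gamma\in\{1,2\}$, then $\mathsf S_1$ has $\sigma=I$.*

In $\mathsf S_1$, one block of coordinates serves as a clock, a second remembers $z_1$, and a third follows $x_1(t)$. The coefficients of the first equation read these blocks and apply a feedback. Shortly before time $h$, the stored information is erased.

In each example, the competing system $\mathsf S_0$ consists of a scalar equation for $x_1$ running independently of $\mathsf S_{\rm aux}$. Below, $c_1>0$ is a small constant.

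**Example 1** (Hidden index and skewness). Let $\delta=c_1r$. In $\mathsf S_0$, take

$$dx_1=dB_1+u^{\delta/(\alpha+\delta)}dL_1,$$

where $L_1$ has parameters $(\alpha+\delta,\beta+\delta)$. Appendix E constructs $\mathsf S_1$, with parameters $(\alpha,\beta)$, such that the two $M$-sample laws are within total variation distance $\frac12$.

**Example 2** (Hidden intensity). Fix $K\in C_c^\infty(-1,1)$ with $K'(0)=1$, and let $\delta=c_1w^s$. In $\mathsf S_0$, take

$$dx_1=dB_1+\big(1+\delta K'(x_1/w)\big)^{1/\alpha}dL_1,$$

where $L_1$ has parameters $(\alpha,\beta)$. Appendix F constructs $\mathsf S_1$, with $\sigma=I$, such that the two $M$-sample laws are again within distance $\frac12$.

## 5 Discussion

Over the classes considered here, the best exponent that holds in all dimensions is $1/3$ for the index and the skewness, and $2/7$ for an intensity with two bounded derivatives. Both improve on $1/4$. Theorems 2 and 4 show that the dimension at which the cube-root limit sets in is polynomial in $M$. Beyond that dimension, observing the other $n-1$ coordinates does not improve the worst-case order.

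The results have the following limitations.

- The exponents $C_1$ and $\alpha_0/720$ are not optimized, and the optimal rate in fixed dimension is not determined.
- Derivatives are bounded entrywise. Our examples couple one coordinate to many others, so they give no lower bound for networks of bounded degree or under operator-norm bounds on the Jacobian.
- For $\alpha_0<1$ and $h>M^{-1/3}$, the hard system has $\sigma_1$ depending on other coordinates. The model in [1] allows this, but its algorithm assumes $\sigma_1=\sigma_1(x_1)$. All our other examples satisfy that restriction.
- For the intensity with $h>h_s$, we prove only a lower bound. The cases $\alpha=1$ and $|\beta|=1$ are not treated.

## Appendix A. Estimates for stable processes

We use $\hat F(\xi)=\int e^{i\xi y}F(y)\,dy$, so that $\widehat{J^*F}=\psi\hat F$. For a signed measure or integrable function $\nu$, let

$$[\nu]=\sup_y\langle y\rangle^{1+\alpha}|\nu|([y,y+1]).$$

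Then $[F]\le C\|F\|_0$, and

$$[\nu*\nu']\le C[\nu][\nu'],\qquad\|\nu*F\|_k\le C[\nu]\|F\|_k,\qquad\|J^*F\|_k\le C\|F\|_{k+2}.\tag{4}$$

The first two bounds follow from $\langle y\rangle^{1+\alpha}\le C(\langle y-y'\rangle^{1+\alpha}+\langle y'\rangle^{1+\alpha})$. For the third, use Taylor's formula for jumps smaller than $1$ and the second bound for the others.

**Lemma 6.** *Let $0<\nu<2$. If $|\xi^k\partial^k\hat F(\xi)|\le|\xi|^\nu e^{-\xi^2/8}$ for $\xi\neq0$ and $k\le3$, then $|F^{(j)}(y)|\le C_j\langle y\rangle^{-1-\nu}$ for every $j$.*

*Proof.* Boundedness follows from the integrability of $\xi^j\hat F$. Apply a smooth dyadic partition to $\xi^j\hat F$. After zero or three integrations by parts, the piece at $|\xi|\asymp2^l$ contributes at most $C2^{l(1+\nu)}\min\{1,(2^l|y|)^{-3}\}$. The sum over $l\in\mathbb Z$ is at most $C|y|^{-1-\nu}$. ∎

Let $\varphi_\tau$ be the centered Gaussian density with variance $\tau$.

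**Lemma 7.** *For $0<\tau\le1$ and $k\in\{0,1\}$,*

$$[\partial^kp_\tau]+\sqrt\tau\,\|\partial^kp_\tau\|_0\le C\tau^{-k/2},\qquad[\partial^kJ^*p_\tau]+\sqrt\tau\,\|\partial^kJ^*p_\tau\|_0\le C\tau^{-(k+\alpha)/2}.$$

*For $\frac13\le\tau\le1$, we have $\|p_\tau-\varphi_\tau\|_2\le C\rho$ and $p_\tau\ge c\Pi$.*

*Proof.* The density $p_\tau$ is the convolution of $\varphi_\tau$ with a strictly stable law of scale at most $1$. That law has $[\cdot]\le C$, because stable densities are $O(|y|^{-1-\alpha})$. If $\|F\|_0\le1$, then $F_\tau=\tau^{-1/2}F(\cdot/\sqrt\tau)$ satisfies $[F_\tau]+\sqrt\tau\|F_\tau\|_0\le C$. Apply this to $\partial^k\varphi_1$ and $\partial^kJ^*\varphi_1$, and use (4).

The bound on $p_\tau-\varphi_\tau$ is Lemma 6 applied to $e^{-\tau\xi^2/2}(e^{\tau\rho\psi}-1)$.

For the lower bound, remove the jumps larger than $1$. What remains is a Gaussian variable plus an independent variable with bounded second moment. Its density is therefore at least $c$ on $[-3,3]$. The event of exactly one large jump gives

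$$p_\tau(y)\ge c\rho\int_{|y'|>1,\ |y-y'|\le3}W(y')\,dy'\ge c\Pi(y),$$

since $|\beta|<1$. ∎

## Appendix B. Proof of Theorem 1

**1)** For $G\in C_b^2$, Itô's formula and the scaling of $J$ give

$$\mathbb E_zG(X_t/\varepsilon)-G(0)=\mathbb E_z\int_0^t\Big[\frac{b_1}\varepsilon G'+\frac{a_{11}}{2\varepsilon^2}G''+\frac{\sigma_1^\alpha}{\varepsilon^\alpha}JG\Big](X_{t'}/\varepsilon)\,dt',\tag{5}$$

where the coefficients are evaluated at $x(t')$. Take $G=\tanh^2$, with and without stopping at the first time that $|X|\ge\varepsilon$. For all $h,\varepsilon>0$ this yields

$$\sup_{t\le h}\mathbb E_z\min(1,X_t^2/\varepsilon^2)+\mathbb P_z\Big(\sup_{t\le h}|X_t|\ge\varepsilon\Big)\le C\omega.\tag{6}$$

Let $\pi_j=\sup_{t\le h}\mathbb P_z(|X_t|\ge2^{-j}\varepsilon)$. Use (5) with $G\ge0$ equal to $0$ for $|y|\le2^{-j-1}$ and to $1$ for $|y|\ge2^{-j}$. This gives $\pi_j\le C_j(h\varepsilon^{-\alpha}+\omega\pi_{j+1})$. Iterating, $\pi_0\le C_m(h\varepsilon^{-\alpha}+\omega^m)$.

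Now put $F=f(\pm\,\cdot)$ and $G=F(\cdot/2^k)$. Since $G'$ and $G''$ vanish on $(-1,1)$, the first two terms of (5) contribute $O(\omega\pi_0)$. For the third, $JG\in C_b^2$ and

$$JG(y)=\mu^k(1\pm\beta)\kappa(\alpha)+(\mu/2)^k(JF)'(0)\tanh y+O(\min(1,y^2)).$$

By (6), this proves (2) with $B_2^\pm=B_3^\pm=0$ and

$$B_1^\pm=(JF)'(0)\,h^{-1}\mathbb E_z\int_0^h\sigma_1^\alpha\tanh(X_t/\varepsilon)\,dt=O(\sqrt\omega).$$

**2)** Let $\mathcal A$ be the generator of (1). For $\varepsilon\le16$, put $y=(x_1-z_1)/\varepsilon$ and $\phi(x)=F(y)$. Let $|\cdot|_k$ be the largest supremum norm of a partial derivative of order at most $k$. Assumption 1 gives $|\mathcal A\cdot|_k\le Cn^2|\cdot|_{k+2}$ for $k\le4$. Three applications of Dynkin's formula yield

$$\mathbb E_z\phi(x(h))=h\mathcal A\phi(z)+\tfrac12h^2\mathcal A^2\phi(z)+O(n^6h^3\varepsilon^{-6}).$$

With $g=\sigma_1^\alpha$ and $H(x)=(JF)(y)$, we have

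$$\mathcal A\phi=\phi_1+\varepsilon^{-\alpha}gH,\qquad\phi_1=\varepsilon^{-1}b_1F'(y)+\tfrac12\varepsilon^{-2}a_{11}F''(y).$$

In particular, $\mathcal A\phi(z)=\varepsilon^{-\alpha}g(z)(1\pm\beta)\kappa(\alpha)$.

The function $\phi_1$ vanishes on the slab $|y|<1$, so

$$\mathcal A\phi_1(z)=\varepsilon^{-\alpha}g(z)\int_{1\le|y|\le2}\phi_1(z+\varepsilon ye_1)W(y)\,dy.$$

Expand $b_1$ to order zero and $a_{11}$ to order one. This shows that $\varepsilon^\alpha\mathcal A\phi_1(z)$ is a linear combination of $\varepsilon^{-1}$ and $\varepsilon^{-2}$, plus $O(1)$.

For the other term, the product rule gives

$$\mathcal A(gH)(z)=g\mathcal AH+H\mathcal Ag+\sum_ja_{1j}\,\partial_jg\,\partial_1H+g\int\big(g(z+ve_1)-g(z)\big)\big(H(z+ve_1)-H(z)\big)W(v)\,dv.$$

The first and third terms are linear combinations of $\varepsilon^{-1},\varepsilon^{-2},\varepsilon^{-\alpha}$ with coefficients $O(n)$. The second is $O(n^2)$. The last is at most

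$$C\int\min(1,|v|)\,(|v|/\varepsilon)^{\alpha/2}|v|^{-1-\alpha}dv\le C\varepsilon^{-\alpha/2}.$$

Therefore

$$\varepsilon^\alpha\mathcal A^2\phi(z)=d_1\varepsilon^{-1}+d_2\varepsilon^{-2}+d_3\varepsilon^{-\alpha}+O(n^2\varepsilon^{-\alpha/2}),$$

with $d_i=O(n)$ independent of $\varepsilon$. Replacing $\varepsilon$ by $2^k\varepsilon$ proves the claim. ∎

## Appendix C. Proof of the upper bounds in Theorems 2–4

**Stability of the algorithm.** Average (2) over $z$. Then $\varepsilon^\alpha N_k^\pm/h$ equals the four explicit terms, with $A\in[\frac14,4]$, plus an error $e_k^\pm$. Suppose that $E$ and the $B_i^\pm$ tend to zero. Since $f^2\le f$, the quantity $e=\max_{k,\pm}|e_k^\pm|$ satisfies

$$\mathbb Ee\le C\big(E+(Mh\varepsilon^{-\alpha})^{-1/2}\big).\tag{7}$$

Consider the polynomial $Q(t)=\varepsilon^\alpha h^{-1}((T-t)P_t(T)N)_0$. When $e$ is small, its coefficients are close to those of

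$$2\kappa(\alpha)A\,(\mu-t)(\mu-t/2)(\mu-t/4)(\mu-t^2).$$

The root $\mu$ of this polynomial is simple. It is uniformly separated from the other roots $2\mu$, $4\mu$ and $\pm\sqrt\mu$. Moreover $Q(\mu)=O(e)$, because $(T-\mu)P_\mu(T)$ annihilates all four explicit terms.

Thus $Q$ has exactly one root near $\mu$. It is real and lies within $O(e)$ of $\mu$. The algorithm selects it, because $N_1/N_0$ is near $\mu$. It follows that

$$\varepsilon^\alpha\tilde A^\pm/h=(1\pm\beta)\kappa(\alpha)A+O(e).$$

Hence $|\tilde\alpha-\alpha|+|\tilde\beta-\beta|\le Ce$. By clipping, this also holds when $e$ is not small.

All thresholds below lie between $M^{-C}$ and $M^C$. Assumption 3 therefore gives $\varepsilon^\alpha\asymp\varepsilon^{\alpha_0}$.

**Theorem 2.** Take $\varepsilon=u$. Since $u\le1$ exactly when $\lambda\le1$, we have $\omega\le Chu^{-\gamma}=Cr$. Theorem 1(1), with $m$ large, gives $E\le Cr$. By (3) and (7), $\mathbb Ee\le Cr$. No derivative bounds were used, so this also holds on $\mathcal S_n^s$.

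**Theorem 4.** Use Theorem 1(2). The stated choices give $nh\varepsilon^{-2}\to0$ and

$$h\varepsilon^{-\alpha/2}\asymp(Mh\varepsilon^{-\alpha})^{-1/2}\asymp M^{-1/3-\alpha_0/180},\qquad n^2\le M^{\alpha_0/360},\qquad n^6h^2\varepsilon^{-6}\le M^{-9/20}.$$

The claim follows from (7).

**Theorem 3(2).** Here $\sqrt h\le w\le M^{-c}$. Thus $\varepsilon'\le1$, and $\omega\le3w^s$ at the threshold $\varepsilon'$. Average Theorem 1(1) over $|z_1|\le w$. The error of the normalized local counts has mean at most

$$C\big(w^s+(Mwh(\varepsilon')^{-\alpha})^{-1/2}\big)\le Cw^s.$$

Mollify $g=\sigma_1^\alpha$ at scale $\sqrt h$ with an even kernel. The result is within $Ch^{s/2}$ of $g$ and has $C^2$ norm at most $Ch^{s/2-1}$. Dynkin's formula gives $|\mathbb E_zg(x_1(t))-g(z_1)|\le Ch^{s/2}$ for $t\le h$. By the symmetry of $[-w,w]$, the local average of $A$ is therefore $g(0)+O(w^s)$.

Using $\tilde\alpha$ in place of $\alpha$ adds an error of at most $C|\tilde\alpha-\alpha|\ln M$, again with clipping. Hence

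$$\mathbb E|\tilde\sigma-\sigma_1(0)|\le C(w^s+r\ln M).$$

It remains to show that $r\ln M\le Cw^s$. Suppose first that $h\le M^{-1/3}$. Then $r$ and $w^s$ are powers of $Mh^{1-\alpha_0/2}\ge M^{\alpha_0/2}$, with exponents $-1/(2+\alpha_0/2)$ and $-1/(2+\alpha_0/2+1/s)$. If instead $M^{-1/3}<h\le h_s\le M^{-2/7}$, then $r\le M^{-9/28}$ and $w^s\ge M^{-2/7}$. In both cases $r/w^s\le M^{-c}$. ∎

## Appendix D. Proof of Proposition 5

Write $D=D_\gamma$.

**Step 1: an exact feedback.** Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $0$ for $\tau\le\frac13$ and $1$ for $\tau\ge\frac23$. Define

$$q_\tau=p_\tau+\theta(\tau)D^*R_z,\qquad v(\tau,y,z)=\frac{\theta'(\tau)R_z(y)-\theta(\tau)\mathcal L^*R_z(y)}{q_\tau(y)},$$

with $v=0$ for $\tau\le\frac13$. By (4), both $D^*R_z$ and the numerator have $\|\cdot\|_1\le Cc_0\rho$. Also $\int D^*R_z=0$. For small $c_0$, Lemma 7 shows that $q_\tau$ is a probability density, that $q_\tau\ge c\Pi$ for $\tau\ge\frac13$, and that $|v|\le Cc_0$.

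For $\tau\ge\frac13$ we have $|q_\tau'|\le|\varphi_\tau'|+C\Pi$ and $|\varphi'_\tau|\le3|y|\varphi_\tau\le C|y|q_\tau$. For $|y|\ge C\sqrt{\ln M}$ we also have $|\varphi_\tau'|\le\Pi$, because $\rho\ge M^{-1}$. Thus $|q_\tau'|\le C\sqrt{\ln M}\,q_\tau$, and

$$|\partial_yv|\le C\sqrt{\ln M}.\tag{8}$$

The quotient rule also shows that $v$ is $M^C$-Lipschitz in $(\tau,z)$. This uses $q_\tau\ge c\Pi$, the bound $\|\partial_\tau p_\tau\|_0=\|\mathcal L^*p_\tau\|_0\le C$, and the hypothesis on $R_z$. Extend $v$ to $z\in\mathbb R$ by projecting onto $[-1,1]$.

The operators $\mathcal L^*$ and $D^*$ commute. Hence, weakly,

$$\partial_\tau q_\tau=\mathcal L^*q_\tau+D^*(vq_\tau),\qquad q_0=\delta_0.$$

We use the following case of the superposition principle [13]. Suppose that a generator $a\partial_y^2+b\partial_y+gJ$ has bounded Borel coefficients depending on $(\tau,y)$, with $a,g\ge0$. Then every weakly continuous probability solution of its forward equation is the family of marginals of a solution of its martingale problem.

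Such a solution is a weak solution of the corresponding stochastic equation [14]. Our coefficients are Lipschitz in $y$, so that equation has a unique strong solution, which is unique in law. The process with generator $\mathcal L+vD$ therefore has marginals $q_\tau$.

Put $\eta=M^{-6}$ and $v^\circ=v\mathbf 1_{\{\tau\le1-5\eta\}}$. Let $Y^\circ$ be the process with feedback $v^\circ(\cdot,\cdot,z_1)$, driven by $(B_1,L_1)$. Given $z_1=z$, its density at time $1$ is $p_1+(D^*R_z)*p_{5\eta}$. Since $\|D^*R_z\|_1\le C$, the $L^1$ distance of this density from $q^z$ is at most

$$C\int\min(1,|y|)\,p_{5\eta}(y)\,dy\le C\sqrt\eta=CM^{-3}.\tag{9}$$

**Step 2: the autonomous system.** Let $\iota=M^{-C_2}$, where the integer $C_2\ge12$ is chosen in Step 5. No other constant in Steps 2–5 depends on $C_2$. Take disjoint blocks $I_0,I_1,I_2\subset\{2,\dots,n\}$, each of size $\iota^{-60}$. This is possible with $C_1=60C_2+1$.

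For $j\ge2$, let $dx_j=b_j\,dt+dB_j+dL_j$, where $L_j$ has parameters $(\alpha,0)$. Put

$$Z_k(x)=\frac{\iota^{60}}{\sin1}\sum_{j\in I_k}e^{ix_j},\qquad k=0,1,2.$$

Let $\mathrm{Log}$ be a smooth compactly supported function on $\mathbb C$ that equals the principal logarithm on $\{\frac1{10}\le|\zeta|\le2,\ |\arg\zeta|\le1\}$. Fix a smooth function $\mathrm{cl}$ with bounded derivatives, such that $|\mathrm{cl}|\le2$ and $\mathrm{cl}(y)=y$ on $[-1,1]$. Write $\mathrm{cl}_A(y)=A\,\mathrm{cl}(y/A)$. The clock and the two registers are

$$\hat\tau(x)=-\frac2{3h}\mathrm{Re}\,\mathrm{Log}\,Z_0(x),\qquad\Xi_k(x)=\mathrm{cl}_{4/\iota}\big(\iota^{-10}\,\mathrm{Im}\,\mathrm{Log}\,Z_k(x)\big),\quad k=1,2.$$

Choose smooth switches with values in $[0,1]$ and $j$-th derivatives $O(\iota^{-j})$, as follows.

- $\vartheta_1=1$ for $\tau\le\iota$, and $\vartheta_1=0$ for $\tau\ge2\iota$.
- $\vartheta_2=1$ for $\tau\le1-4\eta$, and $\vartheta_2=0$ for $\tau\ge1-3\eta$.
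- $\vartheta_0$ is supported in $[1-3\eta,1-\eta]$ and equals $1$ on $[1-\frac52\eta,1-\frac32\eta]$.

For $j\in I_k$, $k=1,2$, set

$$b_j(x)=\iota^5\Big(\vartheta_k(\hat\tau)\,\mathrm{cl}_{1/\iota}(x_1)-(\vartheta_k+\vartheta_0)(\hat\tau)\,\Xi_k\Big).\tag{10}$$

All other $b_j$, $j\ge2$, are zero. Let $\tilde v$ be a mollification of $v^\circ$ in all three variables, with radius $\iota$, and put

$$V(x)=\tilde v\big(\hat\tau,\ (\Xi_2-\Xi_1)/\sqrt h,\ \Xi_1\big).$$

For $\gamma=2,1,\alpha$ respectively, take

$$(b_1,a_{11},\sigma_1^\alpha)=(0,1+V,1),\qquad(V,1,1),\qquad(0,1,1+V),$$

with $a$ diagonal. This defines $\mathsf S_1$. Deleting the first equation, and the term containing $x_1$ in (10), defines $\mathsf S_{\rm aux}$.

All partial derivatives of $\hat\tau$, $\Xi_k$ and $\Xi_k/\sqrt h$ of orders one to four are $O(\iota^{49})$. Those of $\tilde v$ and the switches are $O(\iota^{-4})$. By the chain rule, the functions (10), their derivatives and the derivatives of $V$ are $O(\iota^4)$, up to order four. Since $|V|\le Cc_0$, both systems satisfy Assumption 1.

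**Step 3: the registers.** For $j\ge2$, let $\bar x_j(t)=z_j+B_j(t)+L_j(t)$. Then $e^{3t/2}Z_k(\bar x(t))-1$ is a centered martingale. Its second moment is at most $C\iota^{60}$ for $t\le1$. By Doob's inequality, the event

$$\Omega=\Big\{\max_k\sup_{t\le1}\big|e^{3t/2}Z_k(\bar x(t))-1\big|\le\iota^{20}\Big\}$$

has probability at least $1-C\iota^{20}$. On $\Omega$ we have $|\hat\tau(x(h\tau))-\tau|\le C\iota^{19}$.

For $k=1,2$, all coordinates in $I_k$ have the same drift. So $x_j(h\tau)=\bar x_j(h\tau)+\iota^{10}m_k(\tau)$ for a scalar process $m_k$ with $m_k(0)=0$. This shift rotates $Z_k$ by the angle $\iota^{10}m_k$.

On $\Omega$, and while $|m_k|\le3/\iota$, it follows that $\Xi_k=m_k+e_k$. Here $|e_k|\le C\iota^{10}$, and $e_k$ depends only on $\bar x$. Hence

$$m_k'=\varkappa\Big(\vartheta_k(\hat\tau)\,\mathrm{cl}_{1/\iota}(x_1)-(\vartheta_k+\vartheta_0)(\hat\tau)(m_k+e_k)\Big),\qquad\varkappa=h\iota^{-5}\ge\iota^{-4}.\tag{11}$$

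This equation keeps $|m_k|\le2/\iota+1$. It is therefore valid on $\Omega$ for all $\tau\le1$.

Fix $\tau\in[\frac14,1-5\eta]$. Solving (11) expresses $m_k(\tau)$ as the integral of $\mathrm{cl}_{1/\iota}(x_1)-e_k$ against a subprobability measure on $[0,\tau]$. This measure gives mass at least $1-e^{-\varkappa\iota/2}$ to $[0,3\iota]$ if $k=1$, and to $[\tau-\iota,\tau]$ if $k=2$.

Apply (6) and the Markov property. Outside an event of probability $C\iota^c$, the coordinate $x_1$ oscillates by at most $2\iota^{1/4}$ on each of these two intervals, and $|x_1|\le1/\iota$ throughout. Therefore

$$\mathbb P\big(|\Xi_1-z_1|+|\Xi_2-x_1(h\tau)|>C\iota^{1/4}\big)\le C\iota^c.\tag{12}$$

Let $Y_\tau=(x_1(h\tau)-z_1)/\sqrt h$ and $\mathcal E_\tau=V(x(h\tau))-v^\circ(\tau,Y_\tau,z_1)$. This error is bounded. On $\Omega$, it vanishes for $\tau<\frac14$ and for $\tau>1-5\eta+2\iota$. For $\frac14\le\tau<1-5\eta-2\iota$, use (12) and the Lipschitz bounds on $v$. The remaining interval has length $4\iota$. We obtain

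$$\int_0^1\mathbb E\,\mathcal E_\tau^2\,d\tau\le M^C\iota^c=:\varpi^2.$$

**Step 4: the first coordinate.** The equations for $Y$ and $Y^\circ$ have the same noise. They differ in one coefficient, which by (8) differs by at most

$$C\big(\sqrt{\ln M}\,|Y-Y^\circ|+|\mathcal E|\big).$$

Put $\ell(y)=(y^2+\varpi^2)^{1/2}$ and $\Phi=\ell^{\alpha/2}$. Then

$$|\Phi'|\le C\Phi/\ell,\qquad|\Phi''|\le C\Phi/\ell^2,\qquad|J\Phi|\le C\Phi/\ell^\alpha.$$

The last bound follows by splitting the jumps at size $\ell/2$. It also holds with $-\beta$ in place of $\beta$, which covers a negative difference of jump coefficients.

Apply Itô's formula, with localization, and use $t^\gamma\le1+t^2$ for $t\ge0$. This gives

$$\mathbb E\Phi(Y_\tau-Y^\circ_\tau)\le\varpi^{\alpha/2}+C\ln M\int_0^\tau\mathbb E\Phi(Y_{\tau'}-Y^\circ_{\tau'})\,d\tau'+C\varpi^{\alpha/2-2}\int_0^1\mathbb E\,\mathcal E_{\tau'}^2\,d\tau'.$$

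Gronwall's inequality costs a factor $e^{C\ln M}$. Hence

$$\sup_{\tau\le1}\mathbb E|Y_\tau-Y_\tau^\circ|^{\alpha/2}\le M^C\varpi^{\alpha/2}.\tag{13}$$

**Step 5: erasing the memory.** Let $x^\circ$ consist of $z_1+\sqrt hY^\circ$ and the solution of $\mathsf S_{\rm aux}$, with the same initial point and noise as $x$. These two parts of $x^\circ$ are independent. By (9), the law of $(z,x^\circ(h))$ is within $CM^{-3}$ of $\mathsf P\otimes\mathsf Q$.

The registers $m_k^\circ$ of $x^\circ$ satisfy (11) without the input from $x_1$, with the same $\hat\tau$ and $e_k$. On $\Omega$, therefore,

$$(m_k-m_k^\circ)'=\varkappa\Big(\vartheta_k\,\mathrm{cl}_{1/\iota}(x_1)-(\vartheta_k+\vartheta_0)(m_k-m_k^\circ)\Big).$$

The difference is at most $2/\iota$. After the input has stopped, $\vartheta_0=1$ for a time at least $\eta/2$. At $\tau_*=1-\eta/2$, the auxiliary parts of $x$ and $x^\circ$ thus differ in Euclidean norm by at most $C\iota^{-21}e^{-\varkappa\eta/2}$, where $\varkappa\eta\ge\iota^{-3}$.

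After $\tau_*$, on $\Omega$, both processes move only by the increment of $B+L$. Replace each endpoint by the state at $\tau_*$ plus this increment. This changes each law by at most $\mathbb P(\Omega^c)$.

The increment is independent of the past and contains an independent Gaussian vector of covariance $(h\eta/2)I$. So the total variation distance between the laws of $(z,x(h))$ and $(z,x^\circ(h))$ is at most

$$2\mathbb P(\Omega^c)+\mathbb E\min\Big\{1,\frac{|x(h\tau_*)-x^\circ(h\tau_*)|}{\sqrt{h\eta/2}}\Big\}\le M^C\iota^c.$$

Here we used (13) and $\min(1,t)\le t^{\alpha/2}$. Choose $C_2$ so that the right side is at most $M^{-3}$. ∎

## Appendix E. Proof of the lower bound in Theorem 2

**Reduction.** Let $p^z$ be the density of the scaled first increment under $\mathsf S_0$, given $z_1=z$. Suppose that $R_z$ satisfies the hypotheses of Proposition 5 and that

$$\int_{-1}^1\!\int\frac{(p^z-p_1-D_\gamma^*R_z)^2}{\Pi}\,dy\,dz\le\frac{Cc_1^2}M.\tag{14}$$

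In this appendix and the next, $C$ does not depend on $c_1$.

Since $q^z\ge c\Pi$, the $\chi^2$ divergence of one pair under $\mathsf S_0$ from $\mathsf P\otimes\mathsf Q$ is at most $Cc_1^2/M$. This bounds the relative entropy, which is additive over the sample. By Pinsker's inequality, the $M$-sample laws of $\mathsf S_0$ and $\mathsf S_1$ are within distance $Cc_1+M^{-1}$. This is at most $\frac12$ when $c_1$ is small.

If a parameter differs by $\delta$ between the two systems, then the two mean absolute errors of any estimator sum to at least $\delta/2$. It therefore suffices to construct $R_z$ and prove (14).

Fix an even smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Construction for Example 1.** Since $\delta\ln M\to0$, we have $\mathsf S_0\in\mathcal S_n$. Put $U=u/\sqrt h$. Then $U\ge1$: it equals $r^{-1/2}$ when $\gamma=2$, and otherwise $u\ge1$. Also $U^\delta\le2$ for large $M$.

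The scaled jump exponents of $\mathsf S_0$ and of the free equation are

$$\Psi_0(\xi)=\rho U^{-\alpha}\psi_{\alpha+\delta,\beta+\delta}(U\xi),\qquad\Psi_1(\xi)=\rho U^{-\alpha}\psi(U\xi).$$

Both have nonpositive real part, and $|\xi^k\partial^k\Psi_i|\le C(1+\xi^2)$ for $k\le3$. The mean value theorem in the parameters gives

$$|\xi^k\partial^k(\Psi_0-\Psi_1)|\le C\delta\rho|\xi|^\alpha\big(|U\xi|^{\alpha/4}+|U\xi|^{-\alpha/4}\big).$$

The difference $\Delta=p^z-p_1$ does not depend on $z$. Its transform is

$$\hat\Delta=e^{-\xi^2/2}(\Psi_0-\Psi_1)\int_0^1e^{t\Psi_0+(1-t)\Psi_1}dt.$$

Consequently,

$$|\xi^k\partial^k\hat\Delta|\le C\delta\rho|\xi|^\alpha\big(|U\xi|^{\alpha/4}+|U\xi|^{-\alpha/4}\big)e^{-\xi^2/8},\qquad k\le3.\tag{15}$$

The symbol $\hat D$ of $D_\gamma^*$ is $-\xi^2/2$, $i\sqrt h\,\xi$ or $\rho\psi(\xi)$. In each case it is positively homogeneous of degree $\gamma$, and $|\hat D|\asymp h^{1-\gamma/2}|\xi|^\gamma$. Define a real function $R$ by

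$$\hat R=(1-\chi(U\xi))\,\hat\Delta/\hat D.$$

On the support of $\hat R$ we have $|U\xi|\ge1$, so $|\xi|^{-\gamma}|U\xi|^{\alpha/4}\le U^\gamma$. By (15), Lemma 6 and (3),

$$\|R\|_3\le C\delta\rho\,U^\gamma h^{\gamma/2-1}=C\delta\rho\,u^\gamma/h=Cc_1\rho.$$

Thus Proposition 5 applies when $c_1$ is small.

The residual $\Delta_0=\Delta-D_\gamma^*R$ has transform $\chi(U\xi)\hat\Delta$. Apply Lemma 6 in the variable $U\xi$, with $\nu=3\alpha/4$. This gives

$$|\Delta_0(y)|\le C\delta\rho\,U^{-1-\alpha}\langle y/U\rangle^{-1-3\alpha/4}.$$

Since $\langle y\rangle\le U\langle y/U\rangle$, we conclude from (3) that

$$\int\frac{\Delta_0^2}\Pi\,dy\le C\delta^2\rho\,U^{-\alpha}=C\delta^2hu^{-\alpha}=\frac{Cc_1^2}M.$$

This is (14). Both $\alpha$ and $\beta$ differ by $c_1r$ between the systems. When $\gamma\in\{1,2\}$, both systems have constant $\sigma$. ∎

## Appendix F. Proof of the lower bound in Theorem 3

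We use Example 2 and the reduction of Appendix E, with $\gamma=2$. The intensity satisfies $|\sigma_1'|\le Cc_1w^{s-1}$ and $|\sigma_1''|\le Cc_1w^{s-2}$. Hence $\mathsf S_0\in\mathcal S_n^s$ for small $c_1$. Also $\sigma_1(0)-1\ge c\delta$.

Given $z_1=z$, the scaled generator is $\mathcal L+\rho gJ$, where

$$g(y)=\delta K'\big((z+\sqrt hy)/w\big),\qquad|g|_{C^1}:=\sup(|g|+|g'|)\le Cc_1.$$

**Step 1: the transition density.** By Duhamel's formula, the scaled law $P_\tau$ satisfies

$$P=p+\rho\,\mathcal T_gP,\qquad(\mathcal T_gP)_\tau=\int_0^\tau(J^*p_{\tau-t})*(gP_t)\,dt.$$

Consider families of $C^1$ functions with the norm

$$\mathcal N(P)=\sup_{0<\tau\le1}\big([P_\tau]+\tau^{1/2}\|P_\tau\|_0+\tau\|P_\tau\|_1\big).$$

Lemma 7 gives $\mathcal N(p)\le C$. We claim that

$$\mathcal N(\mathcal T_gP)\le C|g|_{C^1}\mathcal N(P).\tag{16}$$

For the term $[\cdot]$, this follows from (4) and the integrability of $(\tau-t)^{-\alpha/2}$. For $\|\cdot\|_k$, $k=0,1$, bound the integrand by

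- $C\|J^*p_{\tau-t}\|_k\,[gP_t]$ when $t<\tau/2$, and
- $C[J^*p_{\tau-t}]\,\|gP_t\|_k$ when $t\ge\tau/2$.

By Lemma 7, each part integrates to at most $C|g|_{C^1}\mathcal N(P)\,\tau^{1-\alpha/2-(1+k)/2}$. This proves (16).

For small $c_1$ the Neumann series converges. Its sum is the true law, because $\rho\mathcal T_g$ is also a contraction on families of measures bounded in total variation. Hence $\mathcal N(P)\le C$, and $\Delta=P_1-p_1$ satisfies

$$\|\Delta\|_1\le Cc_1\rho,\qquad\hat\Delta=\rho\psi\hat H,\qquad\text{where}\quad H=\int_0^1p_{1-\tau}*(gP_\tau)\,d\tau.\tag{17}$$

The map $z\mapsto g$ is $M^C$-Lipschitz in $C^1$. By (16) and the resolvent identity, $z\mapsto\Delta$ is $M^C$-Lipschitz in $\|\cdot\|_1$. Likewise $z\mapsto H$ is $M^C$-Lipschitz in $[\cdot]$.

**Step 2: two bounds on $H$.** Put $l=w/\sqrt h$ and $\delta_*=\delta\min(1,l)^{2-\alpha/2}$. We claim that

$$[H]\le C\delta_*,\qquad\int_{-1}^1\!\int|H|\,dy\,dz\le C\delta w.\tag{18}$$

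For the second bound, use $P_\tau(y)\le C\tau^{-1/2}\langle y\rangle^{-1-\alpha}$ and $\int|g(y)|\,dz\le C\delta w$.

The first bound follows from (4) when $l\ge1$. Let $l<1$. Then $g=lG'$, where $G(y)=\delta K((z+\sqrt hy)/w)$. Both $g$ and $G$ are $O(\delta)$ and are supported in an interval of length $2l$. Therefore

$$[p_{1-\tau}*(gP_\tau)]\le C\delta l\,\|P_\tau\|_0\le C\delta\,l\tau^{-1/2}.$$

We also have $gP_\tau=l\big((GP_\tau)'-GP_\tau'\big)$. Moving the outer derivative onto $p_{1-\tau}$ gives

$$[p_{1-\tau}*(gP_\tau)]\le C\delta\,l^2\tau^{-1}(1-\tau)^{-1/2}.$$

The smaller of these two bounds is at most $C\delta(l/\sqrt\tau)^{2-\alpha/2}(1-\tau)^{-1/2}$. This is integrable in $\tau$, which proves (18).

**Step 3: the correction.** Let $U=(c_1/\delta_*)^{1/2}\ge1$. Define

$$R_z=\rho\,k_1*H+k_2*\Delta,\qquad\hat k_1=-\frac{2(\chi(\xi)-\chi(U\xi))\psi(\xi)}{\xi^2},\qquad\hat k_2=-\frac{2(1-\chi(\xi))}{\xi^2}.$$

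The symbol $\hat k_1$ is supported in $1/U\le|\xi|\le2$, so Lemma 6 gives $\|k_1\|_3\le CU^2$.

The function $k_2$ is bounded and rapidly decreasing, because $\hat k_2$ and all its derivatives are integrable. Moreover $(k_2*\Delta)''=2(\Delta-\check\chi*\Delta)$, where $\check\chi$ is the inverse transform of $\chi$. Hence $\|k_2*\Delta\|_3\le C\|\Delta\|_1$. By (17) and (18),

$$\|R_z\|_3\le C\rho(U^2\delta_*+c_1)\le Cc_1\rho.$$

Since $U\le M^C$, the same estimates show that $z\mapsto R_z$ is $M^C$-Lipschitz in $\|\cdot\|_3$. So Proposition 5 applies.

**Step 4: the residual.** The function $\Delta_0=\Delta-\frac12R_z''$ has transform $\rho\chi(U\xi)\psi\hat H$. Thus $\Delta_0=\rho\,k_3*H$, where Lemma 6 and scaling give

$$|k_3(y)|\le CU^{-1-\alpha}\langle y/U\rangle^{-1-\alpha}.$$

In particular $\|k_3\|_0\le C$ and $\int|k_3|\le CU^{-\alpha}$. By (18),

$$|\Delta_0|\le C\delta_*\Pi,\qquad\int_{-1}^1\!\int|\Delta_0|\,dy\,dz\le C\rho\,U^{-\alpha}\delta w.$$

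Multiply these bounds and use $(2-\frac\alpha2)(1+\frac\alpha2)\ge2-\alpha$. This gives

$$\int_{-1}^1\!\int\frac{\Delta_0^2}\Pi\,dy\,dz\le Cc_1^2\rho\,w^d\min(1,l)^{2-\alpha}=Cc_1^2\,w^d\min(h,w^2)^{1-\alpha/2}=\frac{Cc_1^2}M.$$

The last equality holds because $\min(h,w^2)=\min(h,h_s)$. This is (14). The system $\mathsf S_1$ has $\sigma_1\equiv1$ and so belongs to $\mathcal S_n^s$. The two values of $\sigma_1(0)$ differ by at least $cw^s$. ∎
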